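# Time-Averaged Losses Set the Price of Unknown Transitions in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much regret an unknown transition kernel adds in episodic tabular Markov decision processes with adversarial losses and full-information feedback. Li, Tsuchiya and Yamanishi (2026b) measure this cost by $Q_{\rm trans}$, the sum of the transition variances of all episodes. We prove that the losses may be averaged over time before the variance is taken. Against adaptive adversaries, and for all dyadic window lengths $B$ at once, one algorithm has regret

$$\tilde O\Big(\sqrt{H\Lambda}+\sqrt{SA\,Q_{\rm trans}(\ell^{[B]})}+\mathrm{poly}(H,S,A)\sqrt B\Big).$$

Here $\Lambda$ is a first-order, second-order or path-length complexity, and $\ell^{[B]}$ is the loss sequence averaged over windows of $B$ episodes. The first term is the rate for known transitions and has no polynomial dependence on $S$ or $A$. Any component of the losses with running sums $O(T^{1-c})$, $c>0$, can be removed from the second term at lower-order cost. Lower bounds show that the first two terms and the exponent of $B$ are optimal.

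## 1 Introduction

Consider a learner that plays $T$ episodes in a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, and sees an adversarial loss function after each episode. With a known transition kernel, the optimal regret is $\tilde\Theta(H\sqrt T)$ (Zimin and Neu, 2013). With an unknown kernel it is $\tilde\Theta(H\sqrt{SAT})$, as recently established by Li and Tsuchiya (2026) and Zhang (2026). The whole polynomial dependence on $S$ and $A$ therefore comes from learning the kernel. Worst-case rates do not tell us which loss sequences force this cost.

Li et al. (2026b) took up this question through data-dependent bounds. They introduced a complexity $Q_{\rm trans}$ that charges each episode for the variance of its value function across next states. They also showed that some such term is necessary, using losses that are constant in time.

Constant losses cannot distinguish the average of the variances from the variance of the average. The two can be far apart for adversarial losses. Suppose that an action leads to one of two regions with unknown probabilities, and that the regions take turns being expensive. Every episode has large variance, although the unknown probabilities barely affect the total loss of a fixed policy. They can affect the learner, because its policy moves in response to the losses. This leads to our question.

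> *Must the learner pay to learn the transitions for each episode's loss, or only for the part of the losses that survives averaging over time?*

**Table 1.** Regret under full information, up to logarithmic factors and additive terms polylogarithmic in $T$. The bound of Li and Tsuchiya also holds under bandit feedback.

| Reference | Regret | Adversary |
|---|---|---|
| Rosenberg and Mansour (2019) | $HS\sqrt{AT}$ | adaptive |
| Schlisselberg et al. (2026) | $H^{3/2}\sqrt{SAT}$ | oblivious |
| Li and Tsuchiya (2026) | $H\sqrt{SAT}$ | oblivious |
| Li et al. (2026b, Theorem 4.1) | $\sqrt{H^2SA\Lambda}+\sqrt{S^2A\,Q_{\rm trans}(\ell)}$ | adaptive |
| **Theorem 4.1**, all dyadic $B$ | $\sqrt{H\Lambda}+\sqrt{SA\,Q_{\rm trans}(\ell^{[B]})}+H^4S^2A\sqrt B$ | adaptive |
| **Theorem 4.3**, lower bound | $\sqrt{H\Lambda}+\sqrt{SA\,Q_{\rm trans}(\ell^{[B]})}+H\sqrt{SAB}$ | oblivious |

**Contributions of this paper.** We show that the averaged losses suffice. The regret splits into a known-transition term for the actual losses and a transition-learning term for their window averages (Theorem 4.1). The windows may be as long as $T^{0.99}$, and the algorithm is not told their length.

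For $B=1$, the result improves the two leading terms of Li et al. (2026b) by factors $\sqrt{HSA}$ and $\sqrt S$. The main gain comes from large $B$. There are instances on which $Q_{\rm trans}(\ell)=\Theta(H^2T)$ for every learner, while our regret for large $T$ is $\tilde O(H\sqrt T)$ (Appendix A.2). Theorem 4.3 gives the limit of this effect: a term of order $\sqrt B$ is unavoidable, so the average over all $T$ episodes does not determine the price.

Our main device is an *anchor*, a per-pair estimate of the comparator's occupancy that stays fixed during a window. We raise the loss of a state-action pair when its occupancy is above the anchor and lower it otherwise. This creates a negative regret term whenever the policy moves within a window. That term pays for the correlation between policy movement and model error. The remaining model error involves only the window average of the value functions, which we estimate from fresh transitions.

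## 2 Preliminaries

**Episodic tabular MDPs.** The $S$ states are partitioned into layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_{H-1}$, followed by a terminal state. For a pair $z=(s,a)$, the unknown distribution $P_z=P(\cdot\mid s,a)$ is supported on the next layer.

In episode $t$, the adversary chooses $\ell_t\in[0,1]^{\mathcal S\times\mathcal A}$. It may use $P$, the learner's algorithm and all earlier trajectories. The learner chooses a Markov policy $\pi_t$, observes its trajectory, and then observes $\ell_t$.

Write $q^{P',\pi}(z)$ for the probability that $\pi$ visits $z$ under a kernel $P'$, and $V^{P',\pi}(s;g)$ for its value function under a loss $g$. We omit $P'$ when $P'=P$, and set $q_t=q^{\pi_t}$. The regret against a fixed policy is

$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\langle q_t-q^\pi,\ell_t\rangle .$$

We take $T$ to be a power of two, padding with zero losses if needed. We assume $T\ge2SA$, since otherwise our upper bounds are trivial.

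**Additional notation.** Operations on vectors are coordinatewise, and $\lesssim$ hides absolute constants. Let $\iota=\log(4H^2S^2AT^2)$. Let $\mathbb I_t(z)$ indicate a visit to $z$ in episode $t$, and let $s'_t(z)$ be the state that follows this visit. For nonnegative vectors, define

$$d(x,y)=\|\sqrt x-\sqrt y\|_2,\qquad D(x,y)=\sum_i\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big).$$

### 2.1 Confidence sets of the transition

Let $n_t(z)$ be the larger of $1$ and the number of visits to $z$ before episode $t$. Let $\hat P_{t,z}$ be the empirical next-state distribution, chosen arbitrarily before the first visit. Define

$$\mathcal P_t=\Big\{P':d^2(P'_z,\hat P_{t,z})\le\frac{4S\iota}{n_t(z)}\text{ for all }z\Big\},\qquad \delta_t(z)=H\min\Big\{2,\,4\sqrt{\frac{S\iota}{n_t(z)}}\Big\}.\tag{1}$$

### 2.2 Complexity measures in online MDPs

For a function $f$ on states, let $\|f\|_\pi^2=\sum_zq^\pi(z)\mathrm{Var}_{s'\sim P_z}[f(s')]$. The complexity of Li et al. (2026b) is

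$$Q_{\rm trans}^{\pi_{1:T}}(\ell)=\sum_{t=1}^Tv(\pi_t,\ell_t),\qquad v(\pi,g)=\|V^\pi(\cdot;g)\|_\pi^2 .$$

The map $g\mapsto\sqrt{v(\pi,g)}$ is a seminorm. By the law of total variance (their Lemma D.6),

$$v(\pi,g)\le H\langle q^\pi,g^2\rangle\le H^2\|g\|_\infty^2.\tag{2}$$

We also use the learner-independent quantity $v^\star(g)=\max_\pi v(\pi,g)$, which is convex in $g$.

For $B\in\{1,2,4,\dots,T\}$, cut the episodes into consecutive blocks of length $B$. Let $\ell^{[B]}_t$ be the average loss function over the block containing $t$.

Our algorithm accepts predictions $m_t\in[0,1]^{\mathcal S\times\mathcal A}$ computed from the past. Their error is

$$\Lambda_m=\mathbb E\sum_t\langle q_t,(\ell_t-m_t)^2\rangle\le HT .$$

Let $\Lambda(\pi)=\min\{L(\pi),HT-L(\pi),Q_\infty,V_1\}$, where

$$L(\pi)=\mathbb E\sum_t\langle q^\pi,\ell_t\rangle,\quad Q_\infty=\min_{\ell^\star}\mathbb E\sum_{t,h}\|\ell_t(h)-\ell^\star(h)\|_\infty^2,\quad V_1=\mathbb E\sum_{t<T}\|\ell_{t+1}-\ell_t\|_1,$$

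and $\ell_t(h)$ is the restriction to layer $h$. The *standard predictor* is $m_1=1/2$ and $m_{t+1}=m_t+\frac14\mathbb I_t(\ell_t-m_t)$. By Li et al. (2026a, Lemma F.12), restated in Li et al. (2026b, Lemma D.11), it satisfies for every $\pi$

$$\Lambda_m\lesssim\min\{L(\pi)+\mathrm{Reg}_T(\pi),\ HT-L(\pi)-\mathrm{Reg}_T(\pi),\ Q_\infty,\ V_1\}+SA.\tag{3}$$

## 3 Algorithm and technical components

The algorithm runs in *stages*. Each stage has a window length $N$, which is a power of two, and parameters

$$\kappa=N^{-1/2},\qquad\beta=K\sqrt N,\qquad K=C_0H^4S\iota,$$

where $C_0\ge12$ is a sufficiently large absolute constant. The stage consists of windows $I_1,I_2,\dots$ of $N$ episodes each. Window $I_j$ has an anchor $\theta_j\in(0,1]^{\mathcal S\times\mathcal A}$, and $\theta_1=\mathbf 1$. Inside sums, $N$, $\kappa$, $\beta$ and $j$ always refer to the current stage and window.

### 3.1 Mirror descent over policies and kernels

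Set $b_t=50\sqrt N\,\delta_t^2$ and $\lambda_t=SH^2/\delta_t^2$. The algorithm keeps a positive vector $y_t$ and, for each $z$, a vector $G_{t,z}$ indexed by the next layer. Initially $y_1=\mathbf 1/(SAT)$ and $G_1=0$. Writing $x=q^{P',\pi}$, it chooses

$$(\tilde P_t,\pi_t)\in\arg\min_{P'\in\mathcal P_t,\ \pi}\Big\{\langle x,m_t-b_t\rangle+\frac{D(x,y_t)}{\eta_t}+\sum_zx(z)\lambda_t(z)\|P'_z-G_{t,z}\|_2^2\Big\}.\tag{4}$$

This is a convex program in the variables $x(z)P'_z(s')$. Its feasible set is convex as in Rosenberg and Mansour (2019), and the last term is a sum of perspectives of quadratics.

Let $x_t=q^{\tilde P_t,\pi_t}$. After observing $\ell_t$, compute $V_t=V^{\tilde P_t,\pi_t}(\cdot;\ell_t)$ and

$$\phi_t=\frac{x_t-\theta_j}{x_t+\theta_j},\qquad\zeta_t=\ell_t-m_t+\kappa\phi_t,\qquad\sigma_t=\langle x_t,\zeta_t^2\rangle .$$

The term $\kappa\phi_t$ is the anchor's adjustment to the loss. The updates are

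$$y_{t+1}=x_te^{-\eta_t\zeta_t}+\frac1{SAT},\qquad G_{t+1,z}=\tilde P_{t,z}+\frac{V_t}{2\lambda_t(z)},\qquad\eta_t=\sqrt{\frac{H\iota}{4H\iota+\sum_{\tau<t}\sigma_\tau}},\tag{5}$$

where $V_t$ is restricted to the layer after $z$.

### 3.2 Anchors

Call $z$ *trusted* in window $I_j$ if $\delta_t(z)\le\kappa/32$ at the first episode $t$ of the window. Let $\chi_j(z)$ indicate this, and set $\bar\delta_j=\chi_j\delta_t$ for that episode. Define

$$\bar V_j=\frac1N\sum_{t\in I_j}V_t,\qquad\bar c_j(z)=\frac1N\sum_{t\in I_j}\langle\tilde P_{t,z},V_t\rangle .$$

All four quantities are zero for $j=0$. The transitions of window $I_j$ test the model on the previous window's average:

$$Y_j(z)=\chi_{j-1}(z)\sum_{t\in I_j}\mathbb I_t(z)\big(\bar V_{j-1}(s'_t(z))-\bar c_{j-1}(z)\big).\tag{6}$$

The sampling rate $q_t$ may differ from the anchor. We bound the difference by

$$\rho_t(z)=\max_{P'\in\mathcal P_t}|q^{P',\pi_t}(z)-\theta_j(z)|\le1,$$

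which is obtained from upper and lower occupancy bounds (Jin et al., 2020). Let $\hat Y_j$ be $Y_j$ clipped to $[-\beta/4,\beta/4]$. At the end of the window, set

$$g_j=\kappa\theta_j\sum_{t\in I_j}\phi_t-\hat Y_j+\bar\delta_{j-1}\sum_{t\in I_j}\rho_t+\frac1T,\qquad r_j=\frac{g_j}\beta,\qquad\theta_{j+1}=\min\Big\{1,\frac{\theta_j}{1-r_j}\Big\}.\tag{7}$$

This is a log-barrier step in each coordinate. Since $|g_j|\le\beta/4+3\sqrt N$, we have $|r_j|\le1/2$.

> **Algorithm 1: Anchored mirror descent**
>
> 1. Start a stage whose window length $N$ is the smallest power of two that is at least $SA$.
> 2. In each episode, compute $\pi_t$ by (4), play it, and update by (5).
> 3. At the end of each window, update the anchor by (7).
> 4. If the number of completed episodes is a multiple of $2N$, and $\sum_j\|r_j\|_2^2\ge SA\iota$ over the current stage, start a new stage with window length $2N$.

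A new stage resets the anchor and the window index only. Step 4 keeps every window aligned with the blocks of its length.

## 4 Main results

**Regret upper bounds.**

**Theorem 4.1.** *For every policy $\pi$ and every $B\in\{1,2,4,\dots,T\}$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T(\pi)\lesssim\sqrt{H\iota\Lambda_m}+\sqrt{SA\iota\,\mathbb E\big[Q_{\rm trans}^{\pi_{1:T}}(\ell^{[B]})\big]}+H^4S^2A\iota^2\sqrt{B+SA}.$$

*With the standard predictor, $\Lambda_m$ can be replaced by $\Lambda(\pi)$.*

By (2), the choice $B=1$ gives the worst-case optimal leading term $H\sqrt{SAT\iota}$. The next statement involves neither windows nor the learner's policies in its variance term.

**Corollary 4.2.** *Let $\mu_1,\dots,\mu_T\in[0,1]^{\mathcal S\times\mathcal A}$ be arbitrary, possibly random, and let $W^2=\mathbb E\max_t\|\sum_{\tau\le t}(\ell_\tau-\mu_\tau)\|_\infty^2$. Then*

$$\mathrm{Reg}_T(\pi)\lesssim\sqrt{H\iota\Lambda_m}+\sqrt{SA\iota\,\mathbb E\sum_tv^\star(\mu_t)}+H^4S^2A\iota^2\big((TW^2)^{1/6}+\sqrt{SA}\big).$$

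If $W\le T^{1-c}$ with $c\in(0,1]$, the last term grows as $T^{1/2-c/3}$ up to logarithms. For constant $\mu_t=\mu$, the middle term is $\sqrt{SA\iota Tv^\star(\mu)}$. This is the variance-dependent rate of stationary reinforcement learning with loss $\mu$ (cf. Zhou et al., 2023). To leading order, the adversarial fluctuations around $\mu$ then cost only the known-transition rate.

**Lower bounds.**

**Theorem 4.3.** *Let $A\ge2$, $S\ge4H$ and $H\ge2\log_2S$. Let $B$ be a power of two with $H^2SA\le B\le T$, and let $HB\le\Lambda_0\le HT$ and $0\le Q_0\le H^2T$. For every algorithm there are an MDP and a loss sequence fixed in advance such that*

$$Q_\infty\le\Lambda_0,\qquad\sum_tv^\star(\ell_t^{[B]})\le Q_0,\qquad\max_\pi\mathrm{Reg}_T(\pi)\gtrsim\sqrt{H\Lambda_0}+\sqrt{SAQ_0}+H\sqrt{SAB}.$$

The minimax regret over this class is therefore $\tilde\Theta(\sqrt{H\Lambda_0}+\sqrt{SAQ_0})$ whenever this quantity exceeds $H^4S^2A\sqrt B$. The upper and lower bounds also agree on the exponent of $B$, though not on its polynomial coefficient.

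## 5 Proof overview

Let $u=q^\pi$, and let $\varepsilon_t(z)=\langle P_z-\tilde P_{t,z},V_t\rangle$ be the model error. The mirror descent analysis in Appendix D bounds the regret by the known-transition term, bonus terms, and

$$\sum_t\kappa\langle u-x_t,\phi_t\rangle+\sum_t\langle q_t-u,\varepsilon_t\rangle .$$

We split both sums at the anchor. The first produces the negative term $-\kappa\sum_t\Psi_t$, where

$$\psi_t=\frac{(x_t-\theta_j)^2}{x_t+\theta_j},\qquad\Psi_t=\sum_z\psi_t(z).$$

The second produces $\sum_t\langle q_t-\theta_j,\varepsilon_t\rangle$. By the AM–GM inequality, this costs a fraction of $\kappa\sum_t\Psi_t$ plus a multiple of $\kappa^{-1}\sum_t\langle q_t,\delta_t^2\rangle$. The sum of squared confidence widths is polylogarithmic in $T$. Policy movement within windows thus costs only $\mathrm{poly}(H,S,A,\iota)\sqrt N$.

The remaining terms have the coefficient $u-\theta_j$, which is constant on a window. They form the regret of the anchors, and depend on the model errors only through their window averages. The noise in the estimate (6) is governed by the variance of $\bar V_j$. This noise enters only the anchor update, so the learning rate $\eta_t$ need not shrink with $SA$.

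Finally, $\bar V_j$ averages the value functions of different policies. A second use of the negative term lets us replace its variance by that of the averaged loss. The doubling rule then finds a suitable window length.

## 6 Conclusion

Under full information, the costs of adversarial losses and of unknown transitions add, and the second is governed by time-averaged losses.

The result has three limitations. The coefficient of $\sqrt B$ does not match the lower bound, and at $B=1$ our additive term is larger than that of Li et al. (2026b). Our algorithm solves a global convex program, whereas theirs uses policy optimization. Finally, we treat neither bandit feedback nor gap-dependent regret.

## A Additional related work and discussion

### A.1 Additional related work

**Separating the two costs.** Tiapkin et al. (2025) and Schlisselberg et al. (2026) restart a known-transition algorithm whenever the empirical model changes. This multiplies its regret by about $\sqrt{SA}$. Chen and Luo (2021) obtain an additive bound for stochastic shortest path when the cost functions are i.i.d. In that case there is a single mean cost to optimize, and the learner need not follow fluctuations.

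**Techniques.** Li and Tsuchiya (2026) charge model error to the online learner through temporal-difference errors and a loss on transitions. Our kernel step in (5) and our statistic (6) are variants of these ideas. Kulkarni et al. (2026) use later trajectories to evaluate earlier policies.

The update (4) is optimistic mirror descent with a single projection (Joulani et al., 2017), with a floor in the style of Herbster and Warmuth (1998). Bonuses proportional to $1/n$ appear in Lee and Oh (2025), and log-barrier updates with doubling in Wei and Luo (2018). Attraction to a reference policy is familiar from learning in games (Sokota et al., 2023). To our knowledge, using a learned anchor to average model errors over time is new.

### A.2 Discussion of the transition-dependent complexity

Take the MDP of Appendix F: a deterministic tree whose leaf actions lead to one of two chains of length at least $H/2$. Let all branching probabilities lie in $[1/3,2/3]$, and let the losses in the tree be arbitrary. In each episode the adversary selects one chain to have loss $1$ at every step, and the other has loss $0$. The only restriction is that the two selection counts never differ by more than $T^{0.99}$.

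Every policy has $v(\pi,\ell_t)\ge H^2/18$, so $Q_{\rm trans}^{\pi_{1:T}}(\ell)\ge H^2T/18$ for every learner. All earlier bounds in Table 1 are at least of order $H\sqrt{SAT}$ here.

Now let $\mu_t$ agree with $\ell_t$ on the tree and equal $1/2$ on both chains. Then $v^\star(\mu_t)=0$ and $W\le T^{0.99}$. Corollary 4.2 gives regret $O(H\sqrt{T\iota})$ for large $T$.

## B High probability event

**Lemma B.1.** *With probability at least $1-1/(2H^2T)$, $P\in\mathcal P_t$ for all $t$.*

*Proof.* Draw in advance $T$ independent successors of each pair, to be used in order. Fix a pair, a successor of probability $p$, and a sample size $n$. Put $a=\iota/n$. Bernstein's inequality gives $|\hat p-p|\le\sqrt{2pa}+a$ except with probability $2e^{-\iota}$.

For $\xi=|\sqrt{\hat p}-\sqrt p|$ we have $|\hat p-p|\ge\xi\max\{\xi,\sqrt p\}$. Hence $\xi=0$ or $\xi\le\sqrt{2a}+a/\xi$, and in both cases $\xi^2\le4a$. Sum over successors and take a union bound over the at most $S^2AT$ cases. For an unvisited pair the constraint in (1) is vacuous. ∎

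For the analysis, modify the algorithm by replacing $\mathcal P_t$ with $\{P\}$ whenever $P\notin\mathcal P_t$. The two processes agree on the event of Lemma B.1. So the regret, $\Lambda_m$ and $\mathbb E[Q^{\pi_{1:T}}_{\rm trans}(\ell^{[B]})]$ each change by at most $1$, and it suffices to analyze the modified process. By the triangle inequality and $d\le\sqrt2$, it always satisfies

$$P\in\mathcal P_t,\qquad H\,d(P_z,P'_z)\le\delta_t(z)\quad\text{for all }P'\in\mathcal P_t\text{ and all }z.\tag{8}$$

## C Auxiliary lemmas

Let $\omega_t=\langle q_t,\delta_t^2\rangle$. The proof compares four finite quantities:

$$Z=SA\iota\,\mathbb E\sum_{\text{stages}}\beta,\qquad\Xi=\mathbb E\sum_t\kappa\Psi_t,\qquad\Gamma=\mathbb E\sum_t\sqrt N\omega_t,\qquad U=\mathbb E\sum_{\text{windows}}\beta\|r_j\|_2^2 .$$

Note that $Z\ge C_0H^4S^2A\iota^2$. Until $C_0$ is fixed in Section E.4, no hidden constant depends on it.

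We write $\mathbb E_j$ for expectation given the history at the start of $I_j$. Whether a given interval is a window, and its stage, are determined at its start. The tower rule therefore applies to sums over windows.

### C.1 Hellinger estimates

**Lemma C.1.** *Let $x,y$ be nonnegative vectors and $p,p'$ probability vectors.*

1. *If $0\le f\le F$, then $\langle x,f\rangle\le2\langle y,f\rangle+2Fd^2(x,y)$.*
2. *If $0\le f\le H$, then $|\langle p-p',f\rangle|\le\frac H2\|p-p'\|_1\le Hd(p,p')$.*
3. *If $c,c'\ge0$, then $\sqrt c\,d(p,p')\le2d(cp,c'p')$.*

*Proof.* Part 1 follows from $x\le2y+2(\sqrt x-\sqrt y)^2$. For part 2, subtract $H/2$ from $f$ and use Cauchy–Schwarz. For part 3, the left side is at most $d(cp,c'p')+|\sqrt c-\sqrt{c'}|$. The last term is at most $d(cp,c'p')$ by the reverse triangle inequality. ∎

Part 2 and (8) give $|\varepsilon_t|\le\delta_t$. Directly from the definitions, for $t\in I_j$,

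$$(\sqrt{x_t}-\sqrt{\theta_j})^2\le\psi_t=(x_t-\theta_j)\phi_t=(x_t+\theta_j)\phi_t^2.\tag{9}$$

Let $\mathbb P^{P',\pi}$ be the law of a trajectory. Recall that taking marginals cannot increase $d$.

**Lemma C.2.**

1. *For $P'\in\mathcal P_t$, we have $d^2(\mathbb P^{P,\pi_t},\mathbb P^{P',\pi_t})\le\omega_t/H$ and $d^2(q_t,q^{P',\pi_t})\le\omega_t$.*
2. *For all $\pi,\pi'$, we have $d^2(\mathbb P^{P,\pi},\mathbb P^{P,\pi'})\le4Hd^2(q^\pi,q^{\pi'})$.*
3. *For all $P',\pi,\pi'$ and $0\le g\le1$, we have $\|V^\pi(\cdot;g)-V^{P',\pi'}(\cdot;g)\|_\pi^2\le4H^3d^2(\mathbb P^{P,\pi},\mathbb P^{P',\pi'})$.*

*Proof.* For part 1, let hybrid $h$ use $P$ before layer $h$ and $P'$ from layer $h$ on. The squared distance between hybrids $h$ and $h+1$ is the sum of $q_t(z)d^2(P_z,P'_z)$ over layer $h$. The triangle inequality, Cauchy–Schwarz and (8) give the first claim. Taking the marginal at each layer and summing gives the second.

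For part 2, the same argument with policies gives the bound $H\sum_sq^\pi(s)d^2(\pi(\cdot|s),\pi'(\cdot|s))$. Apply Lemma C.1(3) at each state.

For part 3, let $f$ be the difference of the value functions. Then $\|f\|_\pi^2\le\sum_sq^\pi(s)f(s)^2$. Let $p_s,p'_s$ be the two laws of the trajectory started at $s$. Lemma C.1(2,3) gives

$$q^\pi(s)f(s)^2\le4H^2d^2\big(q^\pi(s)p_s,\ q^{P',\pi'}(s)p'_s\big).$$

Over one layer, these squared distances sum to the squared distance between the laws of the trajectory's suffix. That is at most $d^2(\mathbb P^{P,\pi},\mathbb P^{P',\pi'})$. Sum over layers. ∎

### C.2 Stages and trusted pairs

**Lemma C.3.** *We have $H^2\Gamma\lesssim Z/C_0$ and $U\le2Z$.*

*Proof.* Since $N$ and $\delta_t$ are known before episode $t$, we have $\Gamma=\mathbb E\sum_t\sqrt N\langle\mathbb I_t,\delta_t^2\rangle$. On every path, $\sum_t\mathbb I_t(z)/n_t(z)\le2+\log T$. Each stage thus contributes $O(H^2S^2A\iota^2\sqrt N)$, which proves the first claim.

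The test in Step 4 is made at least once every two windows, and $\|r_j\|_2^2\le SA/4$. So $\sum_j\|r_j\|_2^2\le2SA\iota$ in each stage. ∎

**Lemma C.4.** *For $t\in I_j$ and $\bar\delta\in\{\bar\delta_{j-1},\bar\delta_j\}$,*

$$(1-\chi_j)|\varepsilon_t|+\frac{\delta_t^2}4\le b_t,\qquad\bar\delta^2\le2\delta_t^2,\qquad\langle\bar\delta,\rho_t\rangle\le\frac\kappa8\Psi_t+65\sqrt N\omega_t .$$

*Proof.* A pair is trusted exactly when its count at the start of the window is at least $n^*=2^{14}H^2S\iota N$. An untrusted pair has count below $2n^*$ throughout the window. Hence $\delta_t\ge\kappa/46$ and $|\varepsilon_t|\le46\sqrt N\delta_t^2$ for such a pair, which gives the first claim. The count of a trusted pair at most doubles over two windows, which gives the second.

For the third, fix $z$, and let $q'$ attain the maximum defining $\rho_t(z)$. Put $\xi=2\sqrt{\omega_t}+\sqrt{\psi_t(z)}$. By Lemma C.2(1) and (9),

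$$|\sqrt{q'}-\sqrt{\theta_j}|\le\xi,\qquad\sqrt{q'}+\sqrt{\theta_j}\le2\sqrt{q_t}+\xi .$$

Using $\bar\delta\le\kappa/32$ and the AM–GM inequality,

$$\bar\delta\rho_t\le2\xi\bar\delta\sqrt{q_t}+\bar\delta\xi^2\le\frac\kappa{16}\xi^2+\frac{64}\kappa q_t\delta_t^2 .$$

Sum over $z$, using $\xi^2\le8\omega_t+2\psi_t(z)$ and $\kappa SA\le\sqrt N$. ∎

## D General lemma of optimistic mirror descent

**Lemma D.1.** *For every $u=q^\pi$, on every path,*

$$\sum_t\Big(\langle x_t-u,\ell_t+\kappa\phi_t-b_t\rangle+\langle u,\varepsilon_t-\delta_t^2/4\rangle\Big)\lesssim\sqrt{H\iota\textstyle\sum_t\sigma_t}+H^3S\iota .$$

*Proof.* By (8), $(P,\pi)$ is feasible in (4). Consider the segment from the minimizer to this point in the variables $x(z)P'_z(s')$. The objective has a nonnegative right derivative at the minimizer. In particular $x_t(z)>0$ whenever $u(z)>0$, since otherwise the entropy term would make that derivative $-\infty$.

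The Bregman divergence of the perspective $x(z)\|P'_z-G_{t,z}\|_2^2$ between the two endpoints is $u(z)\|P_z-\tilde P_{t,z}\|_2^2$. The objective at $(P,\pi)$ therefore exceeds its minimum by at least

$$\frac{D(u,x_t)}{\eta_t}+\sum_zu(z)\lambda_t(z)\|P_z-\tilde P_{t,z}\|_2^2 .$$

Dropping the nonnegative regularizers at the minimizer gives

$$\langle x_t-u,m_t-b_t\rangle\le\frac{D(u,y_t)-D(u,x_t)}{\eta_t}+\sum_zu(z)\lambda_t(z)\big(\|P_z-G_{t,z}\|_2^2-\|P_z-\tilde P_{t,z}\|_2^2\big).\tag{10}$$

We have $|\eta_t\zeta_t|\le1$. Substituting (5) into $D(u,y_{t+1})$ and using $e^{-a}\le1-a+a^2$ for $|a|\le1$,

$$\langle x_t-u,\zeta_t\rangle\le\frac{D(u,x_t)-D(u,y_{t+1})+1/T}{\eta_t}+\eta_t\sigma_t.\tag{11}$$

Expanding the square in the kernel step and using $\|V_t\|_2^2\le SH^2$,

$$\varepsilon_t(z)-\frac{\delta_t(z)^2}4\le\lambda_t(z)\big(\|P_z-\tilde P_{t,z}\|_2^2-\|P_z-G_{t+1,z}\|_2^2\big).\tag{12}$$

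Add (10), (11) and the $u$-weighted sum of (12), and sum over $t$.

For the entropy terms, $y_t\ge1/(SAT)$ and $\|y_t\|_1\le eH+1$, so $0\le D(u,y_t)\lesssim H\iota$. Since $\eta_t$ is nonincreasing, these terms total $O(H\iota/\eta_T)$. Since $\sigma_t\le4H$, we also have $\sum_t\eta_t\sigma_t\le2\sqrt{H\iota\sum_t\sigma_t}$. Together they contribute $O(\sqrt{H\iota\sum_t\sigma_t}+H\iota)$.

For the kernel terms, fix $z$. As $\delta_t\le2H$,

$$\|P_z-G_{t+1,z}\|_2\le\frac{2\delta_t}H+\frac{\delta_t^2}{2H\sqrt S}\le3\delta_t .$$

Also $\lambda_1=S/4$ and $1\le\lambda_{t+1}/\lambda_t\le n_{t+1}/n_t$. Summation by parts gives

$$\sum_t\lambda_t\big(\|P_z-G_{t,z}\|_2^2-\|P_z-G_{t+1,z}\|_2^2\big)\le\frac S4+9SH^2\sum_{t<T}\Big(\frac{n_{t+1}}{n_t}-1\Big)\lesssim SH^2\iota .$$

Weighting by $u$, whose total mass is $H$, finishes the proof. ∎

## E Regret analysis (Theorem 4.1)

### E.1 Reduction to the anchors

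Define

$$\mathcal R=\mathbb E\sum_t\big(\kappa\langle u-x_t,\phi_t\rangle+\langle q_t-u,\chi_j\varepsilon_t\rangle\big).$$

**Lemma E.1.** $\mathrm{Reg}_T(\pi)\le\mathcal R+\Xi/4+O(\sqrt{H\iota\Lambda_m}+Z)$.

*Proof.* Summing the Bellman equation of $V_t$ along a true trajectory gives $\langle q_t,\ell_t\rangle=\langle x_t,\ell_t\rangle+\langle q_t,\varepsilon_t\rangle$. Hence $\langle q_t-u,\ell_t\rangle$ equals the summand of Lemma D.1 plus

$$\kappa\langle u-x_t,\phi_t\rangle+\langle q_t-u,\varepsilon_t\rangle+\langle x_t-u,b_t\rangle+\langle u,\delta_t^2/4\rangle .$$

By the first claim of Lemma C.4, this expression is at most the summand of $\mathcal R$ plus $\langle x_t+q_t,b_t\rangle$. Lemmas C.1(1) and C.2(1) give $\langle x_t,\delta_t^2\rangle\le10H^2\omega_t$. The bonuses therefore total $O(H^2\Gamma)=O(Z)$ in expectation.

The same two lemmas, with (9) and $\kappa\le1$, give

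$$\sigma_t\le4\langle q_t,(\ell_t-m_t)^2\rangle+4\omega_t+2\kappa\Psi_t .$$

By Jensen's inequality, the expected right side of Lemma D.1 is $O(\sqrt{H\iota(\Lambda_m+\Gamma+\Xi)}+H^3S\iota)$. By the AM–GM inequality and Lemma C.3, this is at most $\Xi/4+O(\sqrt{H\iota\Lambda_m}+Z)$. ∎

### E.2 Regret of the anchors

Let $\bar\varepsilon_j=\chi_jN^{-1}\sum_{t\in I_j}\varepsilon_t$, with $\bar\varepsilon_0=0$. Since $\delta_t$ is nonincreasing, $|\bar\varepsilon_j|\le\bar\delta_j$. We can write (6) as

$$Y_j=M_j+\bar\varepsilon_{j-1}\sum_{t\in I_j}\mathbb I_t,\qquad M_j(z)=\chi_{j-1}(z)\sum_{t\in I_j}\mathbb I_t(z)\big(\bar V_{j-1}(s'_t(z))-\langle P_z,\bar V_{j-1}\rangle\big).\tag{13}$$

The function $\bar V_{j-1}$ is fixed before $I_j$ begins. So $M_j(z)$ is a sum of martingale differences bounded by $H$, even against an adaptive adversary.

**Lemma E.2.** $\mathcal R\le O(Z)-\Xi/2$.

*Proof.* Fix $z$ and omit it from the notation. Replace $u$ by $w=\max\{u,1/T\}$, which changes this pair's contribution by at most $2$. Define

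$$g_j^\circ=\theta_j\Big(\kappa\sum_{t\in I_j}\phi_t-N\bar\varepsilon_{j-1}\Big).$$

For a stage with $J$ windows, (9) and a shift of the index give the identity

$$\begin{aligned}\sum_t\big(\kappa(w-x_t)\phi_t+(q_t-w)\chi_j\varepsilon_t\big)={}&-\kappa\sum_t\psi_t+\sum_{j\le J}\Big(\frac w{\theta_j}-1\Big)g_j^\circ+\sum_t(q_t-\theta_j)\chi_j\varepsilon_t\\&+N\sum_{j<J}(\theta_j-\theta_{j+1})\bar\varepsilon_j+N(\theta_J-w)\bar\varepsilon_J.\end{aligned}\tag{14}$$

We bound the four terms after the first.

*The estimation term.* We have $|Y_j|\le HN$ and $|Y_j-M_j|\le\sqrt N/32\le\beta/8$. By Azuma's inequality, clipping occurs with conditional probability at most $2\exp(-K^2/(128H^2))\le2e^{-\iota}$. Thus $|\mathbb E_j[Y_j-\hat Y_j]|\le1/T$. By (7) and (13),

$$\mathbb E_j[g_j-g_j^\circ]=\mathbb E_j\sum_{t\in I_j}\big(\bar\varepsilon_{j-1}(\theta_j-q_t)+\bar\delta_{j-1}\rho_t\big)+\frac1T+\mathbb E_j[Y_j-\hat Y_j].$$

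Since $|\theta_j-q_t|\le\rho_t$, this lies between $0$ and $2\mathbb E_j\sum_{t\in I_j}\bar\delta_{j-1}\rho_t+2/T$. The factor $w/\theta_j$ is nonnegative and known at the start of the window. Therefore

$$\mathbb E_j\Big[\Big(\frac w{\theta_j}-1\Big)g_j^\circ\Big]\le\mathbb E_j\Big[\Big(\frac w{\theta_j}-1\Big)g_j+2\sum_{t\in I_j}\bar\delta_{j-1}\rho_t\Big]+\frac2T .$$

Let $F(\theta)=w/\theta+\log\theta$. This function increases on $[w,\infty)$, so the cap at $1$ in (7) cannot increase it. Using $-\log(1-r)\le r+r^2$ for $|r|\le1/2$,

$$\Big(\frac w{\theta_j}-1\Big)r_j\le F(\theta_j)-F(\theta_{j+1})+r_j^2 .$$

Also $F(1)-\min F=w-1-\log w\le\iota$. Hence, on every path,

$$\sum_{j\le J}\Big(\frac w{\theta_j}-1\Big)g_j\le\beta\iota+\beta\sum_jr_j^2 .$$

*Movement within windows.* For $t\in I_j$, we have $(q_t-\theta_j)\chi_j\varepsilon_t\le\bar\delta_j\rho_t$.

*Movement of the anchor.* We have $|\theta_{j+1}-\theta_j|\le2\theta_j|r_j|$ and $N\theta_j\le\sum_{t\in I_j}(q_t+\rho_t)$. Using the AM–GM inequality, $N/\beta\le\sqrt N$, $\sqrt N\bar\delta_j\le1$ and Lemma C.4,

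$$N|\theta_j-\theta_{j+1}|\bar\delta_j\le\beta r_j^2+N^{3/2}\theta_j\bar\delta_j^2\le\beta r_j^2+\sum_{t\in I_j}\big(2\sqrt Nq_t\delta_t^2+\bar\delta_j\rho_t\big).$$

*The boundary term.* The last term of (14) is at most $N\bar\delta_J\le\sqrt N$.

Now sum over pairs and stages and take expectations. For each episode, terms of the form $\langle\bar\delta,\rho_t\rangle$ appear with total coefficient $4$. By Lemma C.4 they contribute at most $\Xi/2+260\Gamma$. The first term of (14) contributes $-\Xi$. All other terms total at most $2U+2\Gamma+O(Z)$. Lemma C.3 completes the proof. ∎

### E.3 Growth of the window length

Fix the value $B$ in Theorem 4.1, and put $\bar Q=\mathbb E[Q_{\rm trans}^{\pi_{1:T}}(\ell^{[B]})]$. The next lemma is where the losses are replaced by their averages.

**Lemma E.3.** *In a stage with $N\ge B$, for every $j\ge2$,*

$$\sum_{t\in I_j}\|\bar V_{j-1}\|_{\pi_t}^2\lesssim\sum_{\tau\in I_{j-1}}v(\pi_\tau,\ell^{[B]}_\tau)+H^4\sum_{t\in I_{j-1}\cup I_j}(\Psi_t+\omega_t)+H^4N\|r_{j-1}\|_2^2 .$$

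*Proof.* Fix $t\in I_j$. The window $I_{j-1}$ is a union of blocks of length $B$, so $\ell$ and $\ell^{[B]}$ have the same sum over it. As $V^{\pi_t}$ is linear in the loss, $\bar V_{j-1}$ is the average over $\tau\in I_{j-1}$ of

$$\big[V_\tau-V^{\pi_t}(\cdot;\ell_\tau)\big]+\big[V^{\pi_t}(\cdot;\ell_\tau^{[B]})-V^{\pi_\tau}(\cdot;\ell_\tau^{[B]})\big]+V^{\pi_\tau}(\cdot;\ell_\tau^{[B]}).$$

By Lemma C.2 and the triangle inequality for $d$, the squared $\|\cdot\|_{\pi_t}$-seminorm of each bracket is $O(H^4d^2(q_t,q_\tau)+H^2\omega_\tau)$. By Lemma C.1(1), that of the last function is at most $2v(\pi_\tau,\ell_\tau^{[B]})+2H^2d^2(q_t,q_\tau)$.

Since $|(1-r)^{-1/2}-1|\le|r|$ for $|r|\le1/2$, we have $d(\theta_j,\theta_{j-1})\le\|r_{j-1}\|_2$. Passing from $q_t$ to $q_\tau$ through $x_t$, $\theta_j$, $\theta_{j-1}$ and $x_\tau$ gives

$$d^2(q_t,q_\tau)\le5\big(\omega_t+\Psi_t+\|r_{j-1}\|_2^2+\Psi_\tau+\omega_\tau\big).$$

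Average over $\tau$ using convexity of the squared seminorm, and sum over $t$. ∎

**Lemma E.4.** *For any deterministic power of two $N^*\ge\max\{B,SA\}$, with $\beta^*=K\sqrt{N^*}$,*

$$Z\lesssim SA\iota\beta^*+\frac{\bar Q}{\beta^*}+\frac{\Xi+Z}{C_0}.$$

*Proof.* Let $U^*$ be the part of $U$ from stages with $N\ge N^*$. Stages with $N\le N^*$ contribute at most $4SA\iota\beta^*$ to $Z$. Each later stage follows a stage with $N\ge N^*$ in which $\sum_j\|r_j\|_2^2\ge SA\iota$. Thus

$$Z\le4SA\iota\beta^*+\sqrt2\,U^*.\tag{15}$$

We bound the first three terms of $g_j$ in (7). By Cauchy–Schwarz, (9) and $\kappa^2N=1$,

$$\Big\|\kappa\theta_j\sum_{t\in I_j}\phi_t\Big\|_2^2\le\sum_{t\in I_j}\Psi_t .$$

By (13), orthogonality of martingale differences, $(\sum_t\mathbb I_t)^2\le N\sum_t\mathbb I_t$ and $\bar\delta_{j-1}^2\le2\delta_t^2$,

$$\mathbb E_j\|\hat Y_j\|_2^2\le\mathbb E_j\sum_{t\in I_j}\big(2\|\bar V_{j-1}\|_{\pi_t}^2+4N\omega_t\big).$$

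Each coordinate of $\bar\delta_{j-1}\sum_t\rho_t$ is at most $\sqrt N$, so Lemma C.4 gives

$$\Big\|\bar\delta_{j-1}\sum_{t\in I_j}\rho_t\Big\|_2^2\le\sqrt N\sum_{t\in I_j}\langle\bar\delta_{j-1},\rho_t\rangle\lesssim\sum_{t\in I_j}(\Psi_t+N\omega_t).$$

The fourth term of $g_j$ has squared norm $SA/T^2$.

Now use $\beta\|r_j\|_2^2=\|g_j\|_2^2/\beta$ and Lemma E.3, recalling that $\bar V_0=0$. The choice of $K$ ensures

$$\frac{H^4}\beta\le\frac\kappa{C_0},\qquad\frac{H^4N}\beta\le\frac{\sqrt N}{C_0}\le\frac\beta{C_0}.$$

Summing over the windows counted by $U^*$, where $\beta\ge\beta^*$, yields

$$U^*\lesssim\frac{\bar Q}{\beta^*}+\frac{\Xi+\Gamma+U+SA}{C_0}.$$

Combine this with Lemma C.3 and (15). ∎

### E.4 Proofs of the upper bounds

*Proof of Theorem 4.1.* Lemmas E.1, E.2 and E.4 give absolute constants $C_1,C_2\ge1$, independent of $C_0$, such that

$$\mathrm{Reg}_T(\pi)\le C_1\big(\sqrt{H\iota\Lambda_m}+Z\big)-\frac\Xi4,\qquad Z\le C_2\Big(SA\iota\beta^*+\frac{\bar Q}{\beta^*}+\frac{\Xi+Z}{C_0}\Big).$$

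Fix $C_0\ge\max\{12,8C_1C_2\}$. The second inequality then gives

$$Z\le2C_2\Big(SA\iota\beta^*+\frac{\bar Q}{\beta^*}\Big)+\frac\Xi{4C_1}.$$

Substituting into the first cancels $\Xi$:

$$\mathrm{Reg}_T(\pi)\lesssim\sqrt{H\iota\Lambda_m}+SA\iota\beta^*+\frac{\bar Q}{\beta^*}.$$

Take the smallest admissible $N^*$ with $\beta^*\ge\sqrt{\bar Q/(SA\iota)}$. Then $\beta^*\lesssim\sqrt{\bar Q/(SA\iota)}+K\sqrt{B+SA}$, which proves the bound.

For the standard predictor we may assume $\mathrm{Reg}_T(\pi)\ge0$. Then (3) gives $\Lambda_m\lesssim\Lambda(\pi)+\mathrm{Reg}_T(\pi)+SA$. The AM–GM inequality absorbs $\sqrt{H\iota\,\mathrm{Reg}_T(\pi)}$ into the left side at cost $O(H\iota)$. ∎

*Proof of Corollary 4.2.* A block sum is a difference of two running sums, so $\mathbb E\|\ell_t^{[B]}-\mu_t^{[B]}\|_\infty^2\le4W^2/B^2$. The seminorm property, (2) and convexity of $v^\star$ give

$$\bar Q\le2\,\mathbb E\sum_tv^\star(\mu_t)+\frac{8H^2TW^2}{B^2}.$$

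Apply Theorem 4.1 with the smallest power of two $B\ge\max\{1,(TW^2)^{1/3}\}$. Since $W\le T$, we have $B\le T$. ∎

## F Proof of the lower bound (Theorem 4.3)

We use the following bandit bound (Auer et al., 2002, proof of Theorem 5.1). Let $n\ge k\ge2$. Give $k$ arms Bernoulli losses of mean $1/2$, except for one arm of mean $1/2-\frac14\sqrt{k/n}$. For every algorithm, some choice of that arm gives expected regret at least $\sqrt{kn}/20$ against it over $n$ rounds.

**The MDP.** Choose $h_0$ with $S/8<2^{h_0}\le S/4$. Layers $0,\dots,h_0$ form a complete binary tree, in which action $1$ moves left and all other actions move right. The remaining layers hold two deterministic chains, numbered $0$ and $1$, of length $H'=H-1-h_0\ge H/2$. This uses at most $S$ states, and the others are unreachable.

The leaf-action pairs are the *arms*. Their number is $k=2^{h_0}A\in(SA/8,SA/4]$. Arm $i$ enters chain $1$ with probability $p_i$, and chain $0$ otherwise.

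We give one instance for each term of the bound. Each satisfies both constraints of the theorem, and the largest term is at least a third of the sum. Unspecified losses are zero.

**The term $\sqrt{H\Lambda_0}$.** Let $p_i\in\{0,1\}$, with both values present. The MDP is deterministic, so $v^\star\equiv0$. In each of the first $n=\lfloor\Lambda_0/H\rfloor$ episodes, an independent fair coin selects a chain that has loss $1$ at every step. Then $Q_\infty\le Hn\le\Lambda_0$.

The learner's expected loss is $H'n/2$. By Khintchine's inequality, the better chain in hindsight has expected loss at most $H'(n/2-\sqrt{n/8})$. Some fixed outcome of the coins therefore gives regret $\Omega(H\sqrt n)=\Omega(\sqrt{H\Lambda_0})$.

**The term $\sqrt{SAQ_0}$.** In all episodes, give every step of chain $1$ the loss $\alpha=\sqrt{Q_0/(H^2T)}$. Then $Q_\infty=0$, and (2) gives $\sum_tv^\star(\ell_t^{[B]})\le Q_0$. The learner faces a $k$-armed bandit scaled by $\alpha H'$. For some choice of the $p_i$, its regret is at least $\alpha H'\sqrt{kT}/20=\Omega(\sqrt{SAQ_0})$.

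**The term $H\sqrt{SAB}$.** In the first $B/2$ episodes, give every step of chain $1$ loss $1$. These losses reveal nothing about $P$. Choose the $p_i$ from the bandit bound with $n=B/2$. The regret against the best arm in these episodes is $\Omega(H\sqrt{SAB})$.

In the next $B/2$ episodes, give every step of chain $0$ loss $1$, and give arm $i$ the immediate loss $H'(p_i-p_{\min})$. This lies in $[0,1]$ because $B\ge H^2SA$. Every arm now has the same expected total loss,

$$H'(p_i-p_{\min})+H'(1-p_i)=H'(1-p_{\min}),$$

so the learner recovers none of its earlier regret.

All losses after episode $B$ are zero, so $Q_\infty\le HB\le\Lambda_0$. The two chains have identical losses under every $\ell_t^{[B]}$, and the only random transitions choose between them. Hence $v^\star(\ell_t^{[B]})=0$ for all $t$, while the regret is $\Omega(H\sqrt{SAB})$. ∎
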